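\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\vp}{\varphi}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\db}{\overline\partial}
\newcommand{\bu}{\mathbf u}
\newcommand{\ub}{\overline{\mathbf u}}
\newcommand{\bd}{\mathbf d}
\newcommand{\uad}{\mathcal U_{\rm ad}}
\newcommand{\gj}{g_{\rm joint}}
\newcommand{\gs}{g_{\rm sep}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\step}[1]{\medskip\noindent{\sc #1.}\quad}

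\begin{document}

\title{Switching times of sparse optimal controls\\ for a phase field model of tumor growth\\ with singular potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the optimal control of a relaxed phase field model for tumor growth with chemotaxis and a possibly logarithmic potential. The cost contains a Tikhonov term and a norm that promotes sparsity in time. Sprekels and Tr\"oltzsch showed that a control is switched off exactly when an adjoint norm does not exceed a threshold. We study how often this threshold is met. We assume real analytic nonlinearities, a tracking target that is analytic in time, and constant control bounds that enclose zero. If one agent is used, or if two agents are penalized by a joint norm, then every stationary control meets the threshold only finitely often in $[\tau,T]$, for each $\tau>0$. The number of such times is bounded by a polynomial in $1/\tau$ and the reciprocals of the two control weights. If the initial state results from a period of untreated growth, the whole therapy consists of finitely many treatment intervals. No second-order, transversality or genericity condition is needed. For two separately penalized agents we prove a weaker result: the switching times of the therapy are countable, and at positive times they can accumulate only where both thresholds are met simultaneously. Nonnegative dosages with a fixed spatial profile are treated as well. An example shows that, for a $C^\infty$ target, the switching times of a unique global minimizer can contain a Cantor set of positive measure.

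\medskip\noindent
{\bf Key words:} sparse optimal control, tumor growth, singular potentials, switching times, pseudoanalytic extension
\end{abstract}

\section{Introduction}

Fix a final time $T>0$ and a bounded domain $\Omega\subset\R^3$ with smooth boundary $\Gamma$. We write $Q:=\Omega\times(0,T)$, $\Sigma:=\Gamma\times(0,T)$, and $\dn$ for the outward normal derivative. Our subject is the following problem of Sprekels and Tr\"oltzsch \cite{ST}.

\medskip\noindent
$(\mathcal{CP})$\quad Minimize
\begin{equation}\label{cost}
\mathcal J(\bu):=\frac{\beta_1}2\int_Q|\vp-\widehat\vp_Q|^2+\frac{\beta_2}2\int_\Omega|\vp(T)-\widehat\vp_\Omega|^2+\frac\nu2\int_Q|\bu|^2+\kappa\,g(\bu)
\end{equation}
over all $\bu=(u_1,u_2)$ in a set $\uad\subset L^\infty(Q)^2$, where $(\mu,\vp,\sigma)$ solves
\begin{align}
&\alpha\dt\mu+\dt\vp-\Delta\mu=(P\sigma-A-u_1)h(\vp)&&\text{in }Q,\label{s1}\\
&\beta\dt\vp-\Delta\vp+F'(\vp)=\mu+\chi\sigma&&\text{in }Q,\label{s2}\\
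&\dt\sigma-\Delta\sigma=-\chi\Delta\vp+B(\sigma_s-\sigma)-E\sigma h(\vp)+u_2&&\text{in }Q,\label{s3}\\
&\dn\mu=\dn\vp=\dn\sigma=0&&\text{on }\Sigma,\label{s4}\\
&(\mu,\vp,\sigma)(0)=(\mu_0,\vp_0,\sigma_0)&&\text{in }\Omega.\label{s5}
\end{align}
The weights $\nu$ and $\kappa$ are positive. Two functionals $g$ that promote sparsity in time appear in \cite{ST}:
\begin{equation}\label{gs}
\gj(\bu):=\int_0^T\|\bu(t)\|_{L^2(\Omega)^2}\,dt,\qquad
\gs(\bu):=\sum_{i=1}^2\int_0^T\|u_i(t)\|_{L^2(\Omega)}\,dt .
\end{equation}
They coincide for a monotherapy, in which one of the controls is fixed at zero.

The system is a relaxed, velocity-free version of the model in \cite{GLSS}. Here $\vp$ is the tumor fraction, $\mu$ the chemical potential and $\sigma$ the nutrient concentration. The control $u_1$ describes a cytotoxic drug, and $u_2$ a second medication or a nutrient supply. The function $h$ localizes the reactions to the tumor, and $\chi$ measures chemotaxis. The main examples for $F$ are
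\[
F_{\rm reg}(r)=\tfrac14(1-r^2)^2,\qquad F_{\log}(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-kr^2\quad(k>1).
\]

Well-posedness and first-order conditions for $\kappa=0$ are due to \cite{CSS1}. Building on the theory of directional sparsity \cite{HSW,CHW}, it was shown in \cite[Thm.~4.2]{ST} that an optimal control for $g=\gs$ satisfies
\begin{equation}\label{STresult}
\overline u_i(t)=0\quad\Longleftrightarrow\quad\|d_i(t)\|_{L^2(\Omega)}\le\kappa\qquad\text{for a.e. }t,
\end{equation}
where $d_1,d_2$ are formed from the adjoint state. Later work on related tumor models has addressed second-order conditions \cite{CSS2,ST2}, obstacle potentials \cite{CSS3}, mechanical effects \cite{GLS} and hyperbolic relaxation \cite{CRS}. A criterion like \eqref{STresult} does not tell whether the optimal therapy is a finite sequence of treatments and pauses. In fact, under the hypotheses of \cite{ST}, the pauses can form any closed set that contains a neighborhood of the final time (Proposition~\ref{P:smooth}).

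Switching times of parabolic controls have been counted for linear equations. The closest result is that of Tr\"oltzsch and Wachsmuth \cite{TW} on the sparse boundary control of the one-dimensional heat equation with terminal observation: if the target is not attained, switching points can accumulate only at $T$. Christof \cite{Ch} showed that bang-bang solutions of a related problem can indeed have infinitely many switching points, and \cite{QWY} treats time optimal controls of linear systems. The argument in \cite{TW} uses that the adjoint state solves a homogeneous linear equation and is therefore analytic in time. For $(\mathcal{CP})$, the adjoint equation contains the state and the control, and the control in general has a kink at a switching time. In finite dimensions, such piecewise analytic systems are covered by the results of Sussmann \cite{Su} and of Pang and Shen \cite{PS}. These use expansions of the trajectory along analytic vector fields, which are not available for a coupled forward--backward parabolic system. We are not aware of an earlier bound on the number of switchings in the latter setting.

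In this paper we add to the hypotheses of \cite[Thm.~4.2]{ST} that $F$ and $h$ are real analytic on the interval in which $\vp$ takes its values, and that $\widehat\vp_Q$ is real analytic in time. Both $F_{\rm reg}$ and $F_{\log}$ are admitted, and the targets need only be square integrable in space. Let $g=\gj$, which includes monotherapies, and let $Z$ be the set of times at which the adjoint norm equals $\kappa$. Our main result, Theorem~\ref{T:joint}, states that every stationary control satisfies
\begin{equation}\label{intro}
\sum_{t\in Z}(t+\delta)\le C\Lambda^2\ln^2\Lambda,\qquad \Lambda:=2+\frac1{\kappa^3}+\frac1{\nu\kappa^2},
\end{equation}
with $C$ independent of $\kappa$, $\nu$ and the control. The choice $\delta=0$ is always allowed, so that switchings can accumulate at most at $t=0$. One may take $\delta>0$ if the tumor has evolved without treatment before $t=0$, and then $Z$ is finite.

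For $g=\gs$ with two active agents our conclusion is weaker (Theorem~\ref{T:sep}). The bound \eqref{intro} holds for the times at which both thresholds are met, and these are the only positive times at which switchings of the therapy can accumulate. We do not prove finiteness at these exceptional times. Theorem~\ref{T:dose} gives an analogue of \eqref{intro} for nonnegative dosages with a fixed spatial profile, a case motivated by \cite[Rem.~4.3]{ST}.

The proof has two parts. First, in a suitable norm the principal part of the optimality system is symmetric, for all values of $\alpha,\beta,\chi$. In imaginary time the system is therefore of Schr\"odinger type and can be solved in both directions. This extends the switching function $f$ to a function $\Phi$ of complex time with
\[
|\db\Phi(t+\ii\eta)|\le c\,|f(t)|.
\]
Second, this inequality is preserved when $\Phi$ is divided by a Blaschke factor with a real zero, which leads to a Jensen-type estimate. Galerkin approximation in complex time is a classical tool for proving analyticity \cite{FT}. Our use of the Cauchy transform follows the theory of generalized analytic functions \cite{Ve}. Extensions with a controlled $\db$-derivative are a standard device, see \cite{Dy}, and were used to count zeros in \cite{BFV}.

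Section~2 contains the assumptions and the facts we need about the state system. In Section~3 we recall the optimality conditions and construct the extension to complex time. Section~4 contains the results on sparsity.

Throughout, $\|\cdot\|_p$ is the norm of $L^p(\Omega)$ or of a power of it, $s_+:=\max\{s,0\}$, and $\db:=\frac12(\dt+\ii\partial_\eta)$ is taken in the sense of distributions. An inequality for $|\db\Phi|$ includes the assertion that $\db\Phi$ is a function.

\section{General setting and properties of the state system}

We put $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W_0:=\{v\in H^2(\Omega):\dn v=0\text{ on }\Gamma\}$. The operator $L:=I-\Delta$ with domain $W_0$ is self-adjoint in $H$, has compact inverse, and its eigenvalues are at least $1$. We use the norms $\|v\|_V=\|L^{1/2}v\|_2$ and $\|v\|_{W_0}=\|Lv\|_2$.

The following conditions are those of \cite[Thm.~4.2]{ST}, except that we also admit monotherapies.
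\begin{itemize}
\item[\bf(F)] $F=F_1+F_2$. The function $F_1:\R\to[0,+\infty]$ is convex and lower semicontinuous, $F_1(0)=0$, and $F_1\in C^5(r_-,r_+)$ for some $-\infty\le r_-<0<r_+\le+\infty$. Moreover, $F_2\in C^5(\R)$, $F_2'$ is Lipschitz continuous, and $F'(r)\to\pm\infty$ as $r\to r_\pm$.
\item[\bf(A1)] $\mu_0,\vp_0,\sigma_0\in W_0$ and $r_-<\min\vp_0\le\max\vp_0<r_+$.
\item[\bf(A2)] $h\in C^3(\R)\cap W^{3,\infty}(\R)$ and $h>0$ on $(r_-,r_+)$.
\item[\bf(A3)] $\alpha,\beta,\chi,\nu,\kappa>0$ and $P,A,B,E,\sigma_s,\beta_1,\beta_2\ge0$ are constants, $\widehat\vp_Q\in L^2(Q)$ and $\widehat\vp_\Omega\in H$.
\item[\bf(A4)] $\uad=\{\bu:\underline u_i\le u_i\le\widehat u_i\text{ a.e. in }Q,\ i=1,2\}$ with constant bounds. For each $i$, either $\underline u_i<0<\widehat u_i$, in which case we set $\epsilon_i:=1$, or $\underline u_i=\widehat u_i=0$, in which case we set $\epsilon_i:=0$.
\end{itemize}
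Our additional hypothesis is the following.
\begin{itemize}
\item[\bf(A5)] $F$ and $h$ are real analytic on $(r_-,r_+)$. For some $\delta\ge0$, the target $\widehat\vp_Q$ is the restriction of a real analytic mapping $[-\delta,T]\to H$. If $\delta>0$, then $(\mu_0,\vp_0,\sigma_0)$ is the value at $t=0$ of a solution to \eqref{s1}--\eqref{s4} with $\bu=\mathbf 0$ that starts at $t=-\delta$ from data satisfying {\bf(A1)}.
\end{itemize}
Analyticity on a closed interval means that there is a holomorphic extension to a complex neighborhood of it. For $\delta=0$, {\bf(A5)} does not restrict the initial data. The condition on the target holds if it does not depend on time, and it can be ignored if $\beta_1=0$.

We quote the following result from \cite[Thm.~2.1]{ST}, which is based on \cite[Thm.~2.2]{CSS1}.

\begin{theorem}\label{T:state}
Assume {\bf(F)} and {\bf(A1)}--{\bf(A3)}, and let $R>0$. If $\|\bu\|_{L^\infty(Q)^2}<R$, then \eqref{s1}--\eqref{s5} has a unique solution with
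\begin{align*}
\mu,\sigma&\in H^1(0,T;H)\cap C([0,T];V)\cap L^2(0,T;W_0)\cap C(\overline Q),\\
\vp&\in W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W_0)\cap C(\overline Q).
\end{align*}
These norms are bounded independently of $\bu$, and there are $r_*,r^*$, independent of $\bu$, such that $r_-<r_*\le\vp\le r^*<r_+$ in $\overline Q$.
\end{theorem}

If $\delta>0$, we extend every control by zero to $(-\delta,0)$ and apply Theorem~\ref{T:state} on $(-\delta,T)$. By uniqueness, this extends the state to $[-\delta,T]$.

From now on, $C,C_0,M_0,M_1,\dots$ denote constants that may depend on the data, including $\delta$ and the control bounds. They do not depend on $\kappa$, $\nu$ or the control.

We shall use three elementary facts. The first two are stated for complex-valued functions. In three dimensions, multiplication is a bounded bilinear operation
\begin{equation}\label{prod}
W_0\times W_0\to W_0,\quad W_0\times V\to V,\quad W_0\times H\to H,\quad V\times V\to H.
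\end{equation}
Next, let $k$ be holomorphic on an open set $O\subset\C$, with bounded derivatives of order $0,\dots,3$. For $v\in W_0$ with $v(\overline\Omega)\subset O$, the chain rule and the embedding $H^2(\Omega)\subset W^{1,4}(\Omega)$ give $k(v),k'(v)\in W_0$ and
\begin{equation}\label{comp}
\|k(v)\|_{W_0}+\|k'(v)\|_{W_0}\le c\,(1+\|v\|_{W_0}^2).
\end{equation}
The mapping $v\mapsto k(v)$ is holomorphic, because its Taylor series converges locally in the algebra $W_0$. Its derivative is multiplication by $k'(v)$. Finally, expansion in eigenfunctions of $L$ shows that, for $a>0$,
\begin{equation}\label{reg}
a\dt v+Lv\in L^2(0,T;V),\quad v(0)\in W_0\quad\Longrightarrow\quad v\in C([0,T];W_0),
\end{equation}
with the corresponding estimate.

\section{First-order optimality conditions and complex time}

The adjoint system associated with a control $\bu$ and its state is
\begin{align}
&-\alpha\dt\psi_1-\Delta\psi_1=\psi_2,\label{a1}\\
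&-\dt(\psi_1+\beta\psi_2)-\Delta(\psi_2-\chi\psi_3)=\beta_1(\vp-\widehat\vp_Q)+(P\sigma-A-u_1)h'(\vp)\psi_1\nonumber\\
&\hspace{62mm}-F''(\vp)\psi_2-E\sigma h'(\vp)\psi_3,\label{a2}\\
&-\dt\psi_3-\Delta\psi_3=Ph(\vp)\psi_1+\chi\psi_2-B\psi_3-Eh(\vp)\psi_3,\label{a3}
\end{align}
with homogeneous Neumann conditions and
\[
\psi_1(T)=\psi_3(T)=0,\qquad \beta\psi_2(T)=\beta_2(\vp(T)-\widehat\vp_\Omega).
\]
This linear system has bounded coefficients. It has a unique weak solution, whose components belong to $H^1(0,T;V^*)\cap C([0,T];H)\cap L^2(0,T;V)$; see \cite[Thm.~2.8]{CSS1} and \cite[Sect.~3]{ST}. We solve it backward down to $t=-\delta$ and set
\begin{equation}\label{defd}
\bd=(d_1,d_2):=\bigl(-\epsilon_1h(\vp)\psi_1,\ \epsilon_2\psi_3\bigr).
\end{equation}
We call $\ub\in\uad$ \emph{stationary} if, with the function $\bd$ associated with $\ub$,
\begin{equation}\label{VI}
\int_Q(\bd+\nu\ub)\cdot(\bu-\ub)+\kappa\bigl(g(\bu)-g(\ub)\bigr)\ge0\qquad\forall\,\bu\in\uad.
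\end{equation}
Every locally optimal control is stationary, by \cite[(3.4) and the proof of Thm.~3.3]{ST}. The derivation given there uses only that $g$ is convex and that $\uad$ is convex and bounded in $L^\infty(Q)^2$.

For the rest of this section, {\bf(F)} and {\bf(A1)}--{\bf(A5)} are in force and $\bu\in\uad$ is fixed. We combine the state and the adjoint state into $z:=(\mu,\vp,\sigma,\psi_1,\psi_2,\psi_3)$ and introduce the complex Hilbert space
\begin{gather*}
X:=V\times W_0\times V\times V\times H\times V,\\
\|z\|_X^2:=\alpha\beta\|\mu\|_V^2+\beta\|\vp\|_{W_0}^2+\|\sigma\|_V^2+\|\psi_1\|_V^2+\beta\|\psi_2\|_2^2+\|\psi_3\|_V^2 .
\end{gather*}
We also need the weaker norm $\|z\|_*:=\|L^{-1}z\|_X$, where $L^{-1}$ acts on each component.

Solving \eqref{s1}--\eqref{s3} and \eqref{a1}--\eqref{a3} for the time derivatives, we obtain
\begin{equation}\label{abs}
\dt z=\cA z+\cN(t,z)+\cB(z)\bu .
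\end{equation}
Here
\begin{align*}
\cA z:=\Bigl(&\tfrac1\alpha L\bigl(\tfrac1\beta\vp-\mu\bigr),\ \tfrac1\beta(\mu-L\vp+\chi\sigma),\ L(\chi\vp-\sigma),\\
&\tfrac1\alpha(L\psi_1-\psi_2),\ \tfrac1\beta L\bigl(\psi_2-\tfrac1\alpha\psi_1-\chi\psi_3\bigr),\ L\psi_3-\chi\psi_2\Bigr),\\
\cB(z)\bu:=\Bigl(&-\tfrac1\alpha h(\vp)u_1,\ 0,\ u_2,\ 0,\ \tfrac1\beta h'(\vp)\psi_1u_1,\ 0\Bigr),
\end{align*}
and the components of $\cN$ are given by
\begin{align*}
\alpha\cN_1&=\mu-\tfrac1\beta\bigl(\mu+\chi\sigma+\vp-F'(\vp)\bigr)+(P\sigma-A)h(\vp),\\
\beta\cN_2&=\vp-F'(\vp),\\
\cN_3&=\sigma-\chi\vp+B(\sigma_s-\sigma)-E\sigma h(\vp),\\
\alpha\cN_4&=-\psi_1,\\
\beta\cN_5&=\tfrac1\alpha(\psi_1+\psi_2)+(F''(\vp)-1)\psi_2+\chi\psi_3-\beta_1(\vp-\widehat\vp_Q(t))\\
&\qquad-(P\sigma-A)h'(\vp)\psi_1+E\sigma h'(\vp)\psi_3,\\
\cN_6&=(B-1+Eh(\vp))\psi_3-Ph(\vp)\psi_1 .
\end{align*}

Let $\Pi_n$ be the componentwise projection onto the first $n$ eigenfunctions of $L$, and let $X_n:=\Pi_nX$. Then $\Pi_n$ is orthogonal in $X$, and $\cA X_n\subset X_n$. Equation \eqref{abs} holds in the sense that it is valid a.e.\ in time after applying any $\Pi_n$.

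On an eigenfunction of $L$ with eigenvalue $\lambda$, the operator $\cA$ acts through two $3\times3$ blocks. The norm of $X$ has the corresponding weights ${\rm diag}(\alpha\beta\lambda,\beta\lambda^2,\lambda)$ and ${\rm diag}(\lambda,\beta,\lambda)$. Multiplying the blocks from the left by these weights gives
\begin{equation}\label{matrices}
\lambda^2\begin{pmatrix}-\beta&1&0\\1&-\lambda&\chi\\0&\chi&-1\end{pmatrix}
\qquad\text{and}\qquad
\lambda\begin{pmatrix}\lambda/\alpha&-1/\alpha&0\\-1/\alpha&1&-\chi\\0&-\chi&\lambda\end{pmatrix}.
\end{equation}
Both matrices are real and symmetric. Moreover, in an orthonormal basis of $X$ the entries of the blocks are $O(\lambda)$. Consequently,
\begin{equation}\label{sym}
(\cA w,w)_X\in\R\quad\text{and}\quad\|\cA w\|_*\le C\|w\|_X\qquad\forall\,w\in X_n,\ n\in\mathbb N.
\end{equation}

\begin{lemma}\label{L:bounds}
We have $z\in C([-\delta,T];X)$ and $\bd\in C([-\delta,T];W_0^2)$. For all $t\in[-\delta,T]$,
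\begin{equation}\label{bounds}
\|z(t)\|_X\le M_0,\qquad\|\bd(t)\|_{W_0}\le C,\qquad\|\bd(t)\|_2\le C_0(T-t).
\end{equation}
\end{lemma}

\begin{proof}
By Theorem~\ref{T:state}, and by \eqref{reg} applied to \eqref{s2}, the state is continuous and uniformly bounded in $V\times W_0\times V$.

Write $\psi=(\psi_1,\psi_2,\psi_3)$, and let $|\psi|_X$ be its part of the norm of $X$. We know that $|\psi|_X\in L^2(-\delta,T)$. The quadratic form of the second matrix in \eqref{matrices} equals
\[
\alpha^{-1}(\lambda p_1-p_2)^2+(\lambda p_3-\chi p_2)^2+(\lambda-\alpha^{-1}-\chi^2)p_2^2 .
\]
By \eqref{prod} and \eqref{comp}, the last three components of $\cN+\cB\bu$ have norm at most $C(1+|\psi|_X)$. Hence
\[
\frac12\frac d{dt}|\Pi_n\psi|_X^2\ge\|\Pi_n\psi_2\|_V^2-C(1+|\psi|_X^2).
\]
We integrate over $(t,T)$, let $n\to\infty$, and apply Gronwall's lemma. This bounds $\psi$ in $L^\infty(-\delta,T;V\times H\times V)$ and $\psi_2$ in $L^2(-\delta,T;V)$.

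The right-hand sides of \eqref{a1} and \eqref{a3} are therefore bounded in $L^2(-\delta,T;V)$. Using \eqref{reg} backward in time, we find that $\psi_1,\psi_3$ are bounded in $C([-\delta,T];W_0)$. The same equations then bound $\dt\psi_1,\dt\psi_3$ in $L^\infty(-\delta,T;H)$. Since $\psi_1(T)=\psi_3(T)=0$, all assertions follow.
\end{proof}

For a compact interval $J\subset[-\delta,T]$ and $\varepsilon>0$, consider the open set
\[
\cO(J,\varepsilon):=\bigcup_{t\in J}\bigl\{(\zeta,w)\in\C\times X:\ |\zeta-t|+\|w-z(t)\|_*<\varepsilon,\ \|w\|_X<M_0+1\bigr\}.
\]
We say that a mapping on this set is \emph{$M$-regular} if it is holomorphic, and if the mapping and its derivative with respect to $w$ are bounded by $M$. For $w=(w_1,\dots,w_6)$ we define
\[
\mathbf D(w):=\bigl(-\epsilon_1h(w_2)w_4,\ \epsilon_2w_6\bigr),\qquad G_i(w):=\int_\Omega D_i(w)^2\quad(i=1,2),
\]
without complex conjugation. Thus $\mathbf D(z(t))=\bd(t)$ and $G_i(z(t))=\|d_i(t)\|_2^2$.

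\begin{lemma}\label{L:holo}
There are $\varepsilon_0,M_1>0$, depending only on the data, such that $\cN$, $\cB$, $\mathbf D$ and $G_i$ are $M_1$-regular on $\cO([-\delta,T],\varepsilon_0)$, with values in $X$, $\mathcal L(V^2,X)$, $V^2$ and $\C$, respectively.
\end{lemma}

\begin{proof}
We use the interpolation inequalities $\|v\|_\infty\le C\|v\|_2^{1/4}\|v\|_{W_0}^{3/4}$ and $\|v\|_2^2\le\|L^{-1}v\|_V\|v\|_V$. If $\|w\|_X<M_0+1$ and $\|w-z(t)\|_*<\varepsilon$, they give
\begin{equation}\label{interp}
\|w_2-\vp(t)\|_\infty\le C\varepsilon^{1/4},\qquad\|w_4-\psi_1(t)\|_2+\|w_6-\psi_3(t)\|_2\le C\varepsilon^{1/2}.
\end{equation}
For small $\varepsilon_0$, the values of $w_2$ therefore lie in a fixed complex neighborhood of $[r_*,r^*]$ on whose closure $F$ and $h$ are holomorphic. Likewise, $\widehat\vp_Q$ is holomorphic and bounded at distance less than $\varepsilon_0$ from $[-\delta,T]$. The claim now follows term by term from \eqref{prod} and \eqref{comp}.
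\end{proof}

The next lemma extends an observed quantity $G(z(t))$ to complex time. The extension fails to be holomorphic only to the extent that the control differs from a holomorphic feedback law $\mathbf U$.

We recall the Cauchy transform
\[
\mathcal Ck(\zeta):=\frac1\pi\int_{\C}\frac{k(\xi)}{\zeta-\xi}\,d{\rm Re}\,\xi\,d{\rm Im}\,\xi .
\]
If $k\in L^p(\C)$ has bounded support and $2<p<\infty$, then $\db\,\mathcal Ck=k$, and $\mathcal Ck$ is bounded and H\"older continuous with exponent $1-2/p$. The bounds depend only on $p$, the support and $\|k\|_{L^p}$; see \cite[Ch.~I]{Ve}.

\begin{lemma}[Extension]\label{L:ext}
Let $J=[t_-,t_+]\subset[-\delta,T]$ and $0<\varepsilon\le\varepsilon_0$, and suppose that $\bu\in L^\infty(J;V^2)$. Let $\mathbf U=\mathbf U(w)$ and $G=G(w)$ be $M$-regular on $\cO(J,\varepsilon)$, with values in $V^2$ and $\C^N$. Then there are $\rho,c>0$, depending only on the data, $\varepsilon$ and $M$, and a continuous function $\Phi:(t_-,t_+)\times(-\rho,\rho)\to\C^N$ such that
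\begin{equation}\label{ext}
\Phi(t)=G(z(t)),\qquad|\Phi|\le M,\qquad|\db\Phi(t+\ii\eta)|\le c\,\|\bu(t)-\mathbf U(z(t))\|_V\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
\cM(\zeta,w):=\cN(\zeta,w)+\cB(w)\mathbf U(w),\qquad r(t):=\cB(z(t))\bigl(\bu(t)-\mathbf U(z(t))\bigr).
\]
Then $\cM$ is $M'$-regular with $M':=M_1(1+2M)$, and $\|r(t)\|_X\le M_1\|\bu(t)-\mathbf U(z(t))\|_V$. By \eqref{abs}, the function $z_n:=\Pi_nz$ is Lipschitz continuous on $J$ and satisfies
\begin{equation}\label{zn}
z_n'=\cA z_n+\Pi_n\bigl(\cM(t,z)+r\bigr).
\end{equation}
Since $z(J)$ is compact in $X$, we have $\omega_n:=\max_J\|z_n-z\|_X\to0$. We consider only those $n$ with $\omega_n\le\varepsilon/4$.

\step{Step 1: The flow in imaginary time}
Let $\mathcal V_n(\zeta,w):=\cA w+\Pi_n\cM(\zeta,w)$ for $w\in X_n$. For each $t\in J$, we solve the ordinary differential equation
\[
\partial_\eta w_n=\ii\,\mathcal V_n(t+\ii\eta,w_n),\qquad w_n(t,0)=z_n(t).
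\]
As long as $(t+\ii\eta,w_n)\in\cO(J,\varepsilon)$, it follows from \eqref{sym} that
\[
\bigl|\partial_\eta\|w_n\|_X^2\bigr|\le2M'\|w_n\|_X,\qquad\|\partial_\eta w_n\|_*\le M'':=C(M_0+1)+M'.
\]
Choose $\rho>0$ such that $M'\rho\le1/2$ and $(1+M'')\rho\le\varepsilon/4$. For $|\eta|\le\rho$ we then have
\[
\|w_n\|_X\le M_0+\tfrac12,\qquad|\eta|+\|w_n-z(t)\|_*\le\varepsilon/2 .
\]
The solution thus stays in a compact subset of the domain of $\mathcal V_n$, and it exists for $|\eta|\le\rho$. It depends smoothly on $\eta$, on the parameter $t$ and on the initial value. Hence $w_n$ is locally Lipschitz continuous in $(t,\eta)$.

\step{Step 2: The defect}
Fix a time $t$ at which $z_n$ is differentiable and \eqref{zn} holds, and let
\[
e_n:=2\db w_n=\dt w_n-\mathcal V_n(t+\ii\eta,w_n).
\]
By the variational equation and the holomorphy of $\mathcal V_n$,
\begin{align*}
\partial_\eta e_n&=\bigl(\ii\partial_\zeta\mathcal V_n+\ii D_w\mathcal V_n\,\dt w_n\bigr)-\bigl(\ii\partial_\zeta\mathcal V_n+\ii D_w\mathcal V_n\,\mathcal V_n\bigr)\\
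&=\ii\cA e_n+\ii\,\Pi_nD_w\cM\,e_n .
\end{align*}
Using \eqref{sym} again, we obtain $\|e_n(t,\eta)\|_X\le e^{M'\rho}\|e_n(t,0)\|_X$. By \eqref{zn},
\[
e_n(t,0)=\Pi_n\bigl(\cM(t,z)-\cM(t,z_n)+r\bigr).
\]
Therefore $\Phi_n:=G(w_n)$ satisfies $|\Phi_n|\le M$ and
\begin{equation}\label{Phin}
|\db\Phi_n(t+\ii\eta)|=\tfrac12|DG(w_n)e_n|\le M\bigl(\|r(t)\|_X+M'\omega_n\bigr)\quad\text{a.e.}
\end{equation}

\step{Step 3: Passage to the limit}
Extend $\db\Phi_n$ by zero outside the rectangle. The functions $\mathcal C\db\Phi_n$ are uniformly bounded and uniformly H\"older continuous. The functions $\Phi_n-\mathcal C\db\Phi_n$ are holomorphic in the rectangle, by Weyl's lemma, and uniformly bounded. Along a subsequence, $\Phi_n$ therefore converges locally uniformly to some $\Phi$, and $\db\Phi_n\to\db\Phi$ weakly-star in $L^\infty$. Since $\Phi_n(t)=G(z_n(t))\to G(z(t))$, \eqref{ext} follows from \eqref{Phin}.
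\end{proof}

\section{Sparsity of optimal controls}

\subsection{Preliminaries}

We define the switching functions
\[
f(t):=\|\bd(t)\|_2^2-\kappa^2,\qquad f_i(t):=\|d_i(t)\|_2^2-\kappa^2\quad(i=1,2),\qquad t\in[-\delta,T].
\]
The first lemma is essentially known, see \cite{HSW,CHW} and \cite[Lem.~4.1]{ST}. We need it for every $t$ and with an estimate in $V$. The symbol $\mathbb P$ denotes the pointwise projection onto the control bounds.

\begin{lemma}\label{L:point}
Assume {\bf(F)} and {\bf(A1)}--{\bf(A5)}, and let $\ub$ be stationary. Let $(v,d,\phi)$ stand for $(\ub,\bd,f)$ if $g=\gj$, and for one of the triples $(\overline u_i,d_i,f_i)$ if $g=\gs$. Then $v$ is continuous on $[0,T]$ with values in $L^2(\Omega)$, and the following hold for every $t\in[0,T]$.
\begin{itemize}
\item[\rm(a)] $v(t)=0$ if and only if $\phi(t)\le0$.
\item[\rm(b)] $v(t)=\mathbb P(-\theta d(t))$ with $\theta=\|v(t)\|_2/(\nu\|v(t)\|_2+\kappa)$, and
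\begin{equation}\label{uV}
\|v(t)\|_V\le\frac C{\nu\kappa^2}\,|\phi(t)| .
\end{equation}
\item[\rm(c)] If $v^\circ(t):=-\nu^{-1}\bigl(1-\kappa/\|d(t)\|_2\bigr)_+\,d(t)$ obeys the control bounds, then $v(t)=v^\circ(t)$. Here $v^\circ(t):=0$ if $d(t)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{VI}, $v$ is the unique admissible minimizer of $\int_0^Tj_t(v(t))\,dt$, where
\[
j_t(y):=\int_\Omega d(t)\cdot y+\frac\nu2\|y\|_2^2+\kappa\|y\|_2 .
\]
The minimizer of $j_t$ under the bounds is a Lipschitz function of $d(t)$ in $L^2(\Omega)$. It is thus continuous in $t$, and it coincides with $v(t)$ for a.e.\ $t$. We use this representative. The unconstrained minimizer of $j_t$ is $v^\circ(t)$, which proves (c).

Testing the variational inequality for $v(t)$ with $y=0$ gives
\[
\nu\|v(t)\|_2\le(\|d(t)\|_2-\kappa)_+ .
\]
Conversely, let $\|d(t)\|_2>\kappa$. Since $d(t)$ is bounded, $y=-sd(t)$ is admissible for small $s>0$, and $j_t(y)<0$. This proves (a).

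If $v(t)\ne0$, then $j_t$ is differentiable at $v(t)$ with gradient $d(t)+\theta^{-1}v(t)$, which yields the projection formula. Finally,
\[
\theta\le\frac{(\|d(t)\|_2-\kappa)_+}{\nu\kappa}\le\frac{|\phi(t)|}{\nu\kappa^2},\qquad\|\mathbb P(-\theta d(t))\|_V\le\theta\|d(t)\|_V,
\]
so that \eqref{uV} follows from \eqref{bounds}.
\end{proof}

We now count the real zeros of functions of the kind produced by Lemma~\ref{L:ext}. A zero $s$ of $\Phi$ is said to have the \emph{order} $m(s)\in\mathbb N$ if $\Phi(t)/(t-s)^{m(s)}$ has a nonzero limit as $t\to s$.

\begin{lemma}[Zeros]\label{L:zeros}
Let $\Phi:(t_-,t_+)\times(-\rho,\rho)\to\C^N$ be bounded and continuous, with
\begin{equation}\label{dbar}
|\db\Phi(t+\ii\eta)|\le\Lambda_0|\Phi(t)|\quad\text{a.e.}
\end{equation}
\begin{itemize}
\item[\rm(i)] Let $\Phi_*\in\C^N\setminus\{0\}$ and $0<\gamma<t_+-t_-$. Suppose that $|\Phi-\Phi_*|\le M$ everywhere, and that $|\Phi(t)-\Phi_*|\le|\Phi_*|/2$ for $t_+-\gamma\le t<t_+$. Then every real zero of $\Phi$ has a finite order, and
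\[
\sum_{s\in(t_-,t_+),\ \Phi(s)=0}m(s)\,(s-t_-)\le c\,\Lambda_1^2\ln^2\Lambda_1,\qquad\Lambda_1:=2+\Lambda_0+\frac M{\gamma|\Phi_*|},
\]
where $c$ depends only on $\rho$ and $t_+-t_-$.
\item[\rm(ii)] Either $\Phi$ vanishes on $(t_-,t_+)$, or each of its real zeros is isolated in $(t_-,t_+)$.
\end{itemize}
\end{lemma}

\begin{proof}
We first prove (i). The constants $c_j$ depend only on $\rho$ and $t_+-t_-$.

\step{Step 1: Normalization}
Let $\omega(t)$ equal $1$ for $t\le t_+-\gamma$ and $0$ for $t\ge t_+-\gamma/2$, and let it be affine in between. The function $\widetilde\Phi:=\Phi_*+\omega(t)(\Phi-\Phi_*)$ is defined for all $t>t_-$, and
\[
\db\widetilde\Phi=\omega\,\db\Phi+\tfrac12\omega'(\Phi-\Phi_*).
\]
For $t_+-\gamma\le t<t_+$ we have $|\widetilde\Phi(t)|\ge|\Phi_*|/2$ and $|\Phi(t)|\le3|\Phi_*|/2$. Hence $\widetilde\Phi$ has the same real zeros as $\Phi$ and satisfies \eqref{dbar} with the constant $3\Lambda_1$.

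After a translation and a dilation, $\widetilde\Phi$ is defined on the half-strip
\[
S:=\{t+\ii\eta:\ t>0,\ |\eta|<\pi/2\}
\]
and equals $\Phi_*$ for $t\ge\ell:=\pi(t_+-t_-)/(2\rho)$. It belongs to the class $\mathcal K$ of all bounded continuous functions $\Psi:S\to\C^N$ with
\begin{equation}\label{class}
|\db\Psi(t+\ii\eta)|\le c_1\Lambda_1\mathbf 1_{\{t<\ell\}}|\Psi(t)|\quad\text{a.e.},
\end{equation}
where $c_1:=6\rho/\pi$.

\step{Step 2: Division}
Since $\sinh$ maps $S$ conformally onto the right half-plane, for $s>0$ the function
\[
b_s(\zeta):=\frac{\sinh\zeta-\sinh s}{\sinh\zeta+\sinh s}
\]
maps $S$ conformally onto the unit disc. It has a simple zero at $s$, and $|b_s(\zeta)|\to1$ as $\zeta\to\partial S\cup\{\infty\}$. A direct calculation gives
\[
|b_s(t+\ii\eta)|^2=\frac{1-q}{1+q},\qquad q=\frac{2\sinh s\,\sinh t\,\cos\eta}{\sinh^2s+\sinh^2t+\sin^2\eta}.
\]
As $q$ decreases with $|\eta|$, it follows that
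\begin{equation}\label{mono}
|b_s(t+\ii\eta)|\ge|b_s(t)| .
\end{equation}

We claim that if $\Psi\in\mathcal K$ and $\Psi(s)=0$, then $\Psi/b_s$ extends to an element of $\mathcal K$. Since $\Psi-\mathcal C\db\Psi$ is holomorphic in $S$, the function $\Psi$ is H\"older continuous near $s$ with exponent $3/4$. Thus $\Psi/b_s=O(|\zeta-s|^{-1/4})$ near $s$. By \eqref{class}, the same bound holds for $k:=(\db\Psi)/b_s$, so $k$ belongs to $L^4$ and has bounded support.

The function $\Psi/b_s-\mathcal Ck$ is holomorphic in $S\setminus\{s\}$ and is $O(|\zeta-s|^{-1/4})$ near $s$. Its singularity is therefore removable. Hence $\Psi/b_s$ is continuous and bounded in $S$, and $\db(\Psi/b_s)=k$. By \eqref{mono}, it satisfies \eqref{class} with the same constant. This proves the claim.

\step{Step 3: A maximum principle}
We show that, with $K:=c_4\Lambda_1^2\ln^2\Lambda_1$ and $c_4$ sufficiently large,
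\begin{equation}\label{max}
\sup_S|\Psi|\le2e^K\limsup_{\zeta\to\partial S\cup\{\infty\}}|\Psi(\zeta)|\qquad\forall\,\Psi\in\mathcal K .
\end{equation}
Let $\Theta(\zeta):=\Psi(\zeta)\exp(Ke^{-\zeta})$. The exponential factor has modulus $\exp(Ke^{-t}\cos\eta)\in[1,e^K]$. Since $1-\cos\eta\ge\eta^2/3$ on $S$, inequality \eqref{class} yields
\[
|\db\Theta(t+\ii\eta)|\le c_1\Lambda_1\mathbf 1_{\{t<\ell\}}\,e^{-c_2K\eta^2}\sup_S|\Theta|,\qquad c_2:=e^{-\ell}/3 .
\]
For $\zeta'=t'+\ii\eta'\in S$, the integral $\int_0^\ell|t+\ii\eta-\zeta'|^{-1}dt$ is bounded by a constant times $1+\bigl(\ln|\eta-\eta'|^{-1}\bigr)_+$. We split the integral over $\eta$ at $|\eta-\eta'|=K^{-1/2}$ and obtain, for $K\ge2$,
\[
\sup_S|\mathcal C\db\Theta|\le c_3\Lambda_1K^{-1/2}\ln K\,\sup_S|\Theta| .
\]
Because $\Lambda_1\ge2$, we can fix $c_4$ such that $c_3\Lambda_1K^{-1/2}\ln K\le1/4$. The maximum principle for the bounded holomorphic function $\Theta-\mathcal C\db\Theta$ then gives
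\[
\sup_S|\Theta|\le\limsup_{\zeta\to\partial S\cup\{\infty\}}|\Theta(\zeta)|+\tfrac12\sup_S|\Theta|,
\]
and \eqref{max} follows.

\step{Step 4: Counting}
Starting from $\widetilde\Phi$, divide successively by $b_{s_1},\dots,b_{s_n}$, where each $s_j\in(0,\ell)$ is a zero of the current quotient. Repetitions are allowed. By Step~2, the final quotient belongs to $\mathcal K$. Applying \eqref{max} to it and evaluating at $\zeta=\ell$, we find that
\[
|\Phi_*|\prod_{j=1}^nb_{s_j}(\ell)^{-1}\le2e^K(M+|\Phi_*|).
\]
Now $-\ln b_s(\ell)\ge2\sinh s/\sinh\ell\ge2s/\sinh\ell$ for $0<s<\ell$, and $M/|\Phi_*|\le(t_+-t_-)\Lambda_1$. Therefore,
\[
\sum_{j=1}^ns_j\le c_5\Lambda_1^2\ln^2\Lambda_1 .
\]
In particular, only finitely many divisions are possible at any given zero, and their number is its order. Undoing the dilation, we obtain (i).

To prove (ii), suppose that $\Phi(t_0)=0$ and $\Phi(t_1)\ne0$. Replacing $\Phi(\zeta)$ by $\Phi(-\zeta)$ if necessary, we may assume that $t_1>t_0$. Part (i), applied on $(t_-,t_1)$ with $\Phi_*=\Phi(t_1)$ and small $\gamma$, shows that $t_0$ has a finite order. It is thus an isolated zero.
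\end{proof}

\subsection{Directional sparsity in time}

Let $v$ be a stationary control or one of its components. The \emph{treatment intervals} of $v$ are the connected components of the relatively open set $\{t\in[0,T]:v(t)\ne0\}$. The \emph{switching times} of $v$ are the boundary points of this set relative to $[0,T]$. We put
\[
\Lambda:=2+\kappa^{-3}+\nu^{-1}\kappa^{-2}.
\]

\begin{theorem}[Joint penalty and monotherapy]\label{T:joint}
Assume {\bf(F)} and {\bf(A1)}--{\bf(A5)}, and let $g=\gj$. Let $\ub$ be a stationary control of $(\mathcal{CP})$, for instance a locally optimal one, and let
\[
Z:=\{t\in[0,T]:\|\bd(t)\|_2=\kappa\}.
\]
Then $\ub(t)=\mathbf 0$ if and only if $\|\bd(t)\|_2\le\kappa$, for every $t\in[0,T]$. All switching times of $\ub$ lie in $Z$, and the following hold.
\begin{itemize}
\item[\rm(i)] Every $t\in Z$ with $t>-\delta$ is a zero of $f$ of finite order $m(t)$, and
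\begin{equation}\label{main}
\sum_{t\in Z,\ t>-\delta}m(t)\,(t+\delta)\le C\Lambda^2\ln^2\Lambda,
\end{equation}
where $C$ does not depend on $\kappa$, $\nu$ or $\ub$.
\item[\rm(ii)] If $\tau\ge0$ and $\tau+\delta>0$, then $Z\cap[\tau,T]$ has at most $C(\tau+\delta)^{-1}\Lambda^2\ln^2\Lambda$ elements.
\item[\rm(iii)] If $\delta>0$ or $\|\bd(0)\|_2\ne\kappa$, then $Z$ is finite, and $\ub$ has at most $\#Z$ treatment intervals.
\item[\rm(iv)] For every $t_0\in Z$ with $t_0>-\delta$, there is some $c_0\ne0$ such that, as $t\to t_0$ in $[0,T]$,
\[
\ub(t)=-\frac{\bigl(c_0(t-t_0)^{m(t_0)}\bigr)_+}{2\nu\kappa^2}\,\bd(t_0)+o\bigl(|t-t_0|^{m(t_0)}\bigr)\quad\text{in }C(\overline\Omega)^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The first assertions follow from Lemma~\ref{L:point}(a) and the continuity of $f$.

Estimate \eqref{uV} holds on $[0,T]$, and trivially on $[-\delta,0)$, where $\ub=\mathbf 0$. We apply Lemma~\ref{L:ext} with $J=[-\delta,T]$, $\varepsilon=\varepsilon_0$, $\mathbf U=\mathbf 0$ and $G=G_1+G_2$, and subtract $\kappa^2$ from the resulting function. This gives a number $\rho>0$ that depends only on the data, and a continuous function $\Phi$ on $(-\delta,T)\times(-\rho,\rho)$ with
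\[
\Phi(t)=f(t),\qquad|\Phi+\kappa^2|\le2M_1,\qquad|\db\Phi(t+\ii\eta)|\le\frac C{\nu\kappa^2}|\Phi(t)| .
\]
Put $\Phi_*:=-\kappa^2$ and $\gamma:=\min\{T/2,\kappa/(2C_0)\}$. By \eqref{bounds}, we have $|\Phi(t)-\Phi_*|\le\kappa^2/4$ for $T-\gamma\le t<T$. Thus Lemma~\ref{L:zeros}(i) applies, with
\[
\Lambda_1\le2+\frac C{\nu\kappa^2}+\frac{2M_1}{\gamma\kappa^2}\le C\Lambda .
\]
Since $T\notin Z$, this proves (i), and (ii) is an immediate consequence.

If $0\notin Z$, then the closed set $Z$ lies in $[\tau,T]$ for some $\tau>0$. So $Z$ is finite in both cases of (iii). As $f(T)<0$, the right endpoint of every treatment interval belongs to $Z$. This proves (iii).

Finally, $\bd$ is continuous in time with values in $C(\overline\Omega)^2$. The function $v^\circ(t)$ of Lemma~\ref{L:point}(c) therefore tends to zero uniformly on $\overline\Omega$ as $t\to t_0$, and it obeys the bounds near $t_0$. Hence
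\[
\ub(t)=-\frac{f(t)_+}{\nu\|\bd(t)\|_2\,(\|\bd(t)\|_2+\kappa)}\,\bd(t)
\]
near $t_0$. This gives (iv) with $c_0:=\lim_{t\to t_0}f(t)/(t-t_0)^{m(t_0)}$.
\end{proof}

In particular, $Z$ is countable, so that $\ub(t)=\mathbf 0$ is equivalent to the strict inequality $\|\bd(t)\|_2<\kappa$ for all but countably many $t$. Strict complementarity in this sense is thus automatic. The control bounds may be active anywhere inside the treatment intervals.

We turn to the separate penalty, for which \eqref{STresult} was stated. Let $Z_i:=\{t\in[0,T]:f_i(t)=0\}$. By Lemma~\ref{L:point}(b), the function $\overline u_j(t)$ is continuous on $\overline\Omega$. We call $\overline u_j$ \emph{saturated} at $t$ if $\overline u_j(t)$ attains the value $\underline u_j$ or $\widehat u_j$ somewhere in $\overline\Omega$.

\begin{theorem}[Separate penalties]\label{T:sep}
Assume {\bf(F)} and {\bf(A1)}--{\bf(A5)} with $\epsilon_1=\epsilon_2=1$, let $g=\gs$, and let $\ub$ be stationary. Then \eqref{STresult} holds for every $t\in[0,T]$. Moreover:
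\begin{itemize}
\item[\rm(i)] $\sum_{t\in Z_1\cap Z_2}(t+\delta)\le C\Lambda^2\ln^2\Lambda$, where $C$ does not depend on $\kappa$, $\nu$ or $\ub$.
\item[\rm(ii)] Every accumulation point $t_0>-\delta$ of the switching times of $\ub$ lies in $Z_1\cap Z_2$. In particular, $\ub$ has at most countably many switching times. It has only finitely many if $\delta>0$ and $Z_1\cap Z_2=\emptyset$.
\item[\rm(iii)] If the switching times of one component $\overline u_i$ accumulate at $t_0>0$, then $t_0\in Z_1\cap Z_2$ or the other component is saturated at $t_0$.
\end{itemize}
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{L:point}(a). By \eqref{uV}, we have $\|\ub(t)\|_V\le C(\nu\kappa^2)^{-1}|(f_1(t),f_2(t))|$. The proof of \eqref{main}, with $N=2$, $G=(G_1,G_2)$ and $\Phi_*=-(\kappa^2,\kappa^2)$, therefore yields (i).

Now let $\{i,j\}=\{1,2\}$ and $t_0\in Z_i$. Then $t_0<T$. We claim that $t_0$ is an isolated zero of $f_i$, or that $f_i$ vanishes near $t_0$, in each of the following two cases:
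\begin{itemize}
\item[(A)] $t_0>-\delta$ and $f_j(t_0)<0$;
\item[(B)] $t_0>0$, $f_j(t_0)>0$, and $\overline u_j$ is not saturated at $t_0$.
\end{itemize}
Let $J$ be a short compact interval with $t_0$ in its interior. In case (A), we have $\overline u_j=0$ on $J$, and we put $\mathbf U:=\mathbf 0$.

In case (B), Lemma~\ref{L:point}(b) gives $\overline u_j(t_0)=-\theta d_j(t_0)$. Taking norms and using the formula for $\theta$, we find that $\overline u_j(t_0)=v^\circ(t_0)$. By continuity in $C(\overline\Omega)$, the function $v^\circ$ obeys the bounds on $J$, so that $\overline u_j=v^\circ$ on $J$. Moreover, \eqref{interp} shows that ${\rm Re}\,G_j\ge\kappa^2/2$ on $\cO(J,\varepsilon)$ if $J$ and $\varepsilon$ are small. With the principal branch of the square root, we put
\[
U_i:=0,\qquad U_j(w):=-\nu^{-1}\bigl(1-\kappa\,G_j(w)^{-1/2}\bigr)D_j(w).
\]
This mapping is $M$-regular on $\cO(J,\varepsilon)$ for some $M$.

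In both cases,
\[
\|\ub(t)-\mathbf U(z(t))\|_V=\|\overline u_i(t)\|_V\le C(\nu\kappa^2)^{-1}|f_i(t)|\qquad\text{on }J .
\]
The claim follows from Lemma~\ref{L:ext} with $G=G_i$ and from Lemma~\ref{L:zeros}(ii). Under either of its alternatives, the switching times of $\overline u_i$ do not accumulate at $t_0$. This proves (iii).

For (ii), note that $\max\{f_1,f_2\}=0$ at every switching time of $\ub$, and hence at $t_0$. If $t_0\notin Z_1\cap Z_2$, we are in case (A) for a suitable $i$. Near $t_0$, the switching times of $\ub$ are then those of $\overline u_i$, and they cannot accumulate at $t_0$. By (i), the switching times thus have at most countably many accumulation points, so they form a countable set. If $\delta>0$ and $Z_1\cap Z_2=\emptyset$, they have no accumulation point at all.
\end{proof}

\subsection{Nonnegative dosages}

Negative drug concentrations have no medical meaning. Our method admits a sign constraint if the spatial profile of the medication is prescribed. We replace {\bf(A4)} by the following condition.
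\begin{itemize}
\item[\bf(A4$'$)] $\uad=\{a(t)\,\mathbf q(x):\ 0\le a\le\widehat a\text{ a.e. in }(0,T)\}$, where $\widehat a>0$ is a constant, $\mathbf q\in(V\cap L^\infty(\Omega))^2$ and $\|\mathbf q\|_2=1$. We set $\epsilon_1=\epsilon_2=1$.
\end{itemize}
Section~3 uses only that $\uad$ is convex and bounded, so it remains valid.

\begin{theorem}\label{T:dose}
Assume {\bf(F)}, {\bf(A1)}--{\bf(A3)}, {\bf(A4$'$)} and {\bf(A5)}, and let $g=\gj$. Let $\ub=\overline a\,\mathbf q$ be stationary, and put $p(t):=-\int_\Omega\bd(t)\cdot\mathbf q$. Then
\[
\overline a(t)=\min\bigl\{\widehat a,\ \nu^{-1}(p(t)-\kappa)_+\bigr\}.
\]
With $\Lambda':=2+\nu^{-1}+\kappa^{-2}$ and a constant $C$ independent of $\kappa$, $\nu$ and $\ub$, we have
\[
\sum_{t\in[0,T],\ p(t)=\kappa}(t+\delta)\ +\sum_{t\in[0,T],\ p(t)=\kappa+\nu\widehat a}t\ \le\ C(\Lambda'\ln\Lambda')^2 .
\]
Hence every interval $[\tau,T]$ with $\tau>0$ splits into finitely many intervals of zero, intermediate and maximal dose. If $\delta>0$, then there are only finitely many treatment intervals in $[0,T]$.
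\end{theorem}

\begin{proof}
By \eqref{VI}, $\overline a(t)$ minimizes $\frac\nu2a^2+(\kappa-p(t))a$ over $[0,\widehat a]$, which gives the formula. It implies that
\[
|\overline a|\le\nu^{-1}|p-\kappa|\quad\text{on }[-\delta,T],\qquad|\overline a-\widehat a|\le\nu^{-1}|p-\kappa-\nu\widehat a|\quad\text{on }[0,T].
\]
We repeat the proof of \eqref{main} twice, with $G(w):=-\int_\Omega\mathbf D(w)\cdot\mathbf q$ and the same $\gamma$. The first time, we take $J=[-\delta,T]$, $\mathbf U=\mathbf 0$ and $\Phi_*=-\kappa$. The second time, we take $J=[0,T]$, $\mathbf U=\widehat a\,\mathbf q$ and $\Phi_*=-\kappa-\nu\widehat a$. In each case, $\Phi_*$ is added to the function given by Lemma~\ref{L:ext}. Then $\Lambda_0\le C/\nu$, and $|p|\le\kappa/2\le|\Phi_*|/2$ on $[T-\gamma,T]$. Thus Lemma~\ref{L:zeros}(i) applies with $\Lambda_1\le C\Lambda'$.
\end{proof}

\subsection{Smooth targets}

We finally show that the analyticity of $\widehat\vp_Q$ cannot be weakened to infinite differentiability, even for unique global minimizers.

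\begin{proposition}\label{P:smooth}
Let $F$ satisfy {\bf(F)} and be analytic on $(r_-,r_+)$. Let $h\equiv1$, $P=B=E=\beta_2=0$ and $\alpha\chi=1$, and let the initial data be constants satisfying {\bf(A1)}. Assume {\bf(A4)} with $\epsilon_1=\epsilon_2=1$, and fix $\kappa,\nu>0$ and $g\in\{\gj,\gs\}$. Let $\mathcal R\subset[0,T]$ be a closed set that contains $[T-\tau,T]$ for some $\tau>0$. Then there are $\beta_1>0$ and a spatially constant target $\widehat\vp_Q\in C^\infty[0,T]$ for which $(\mathcal{CP})$ has a unique global minimizer $\ub$, and
\[
\{t:\overline u_1(t)=0\}=\{t:\overline u_2(t)=0\}=\mathcal R .
\]
\end{proposition}

\begin{proof}
Choose $\vartheta\in C^\infty[0,T]$ with zero set $\mathcal R$ and $0\le\vartheta\le\min\{\widehat u_1,-\underline u_2\}$. Choose $\omega\in C^\infty[0,T]$ with $0\le\omega\le1$, $\omega=1$ on $[0,T-\tau]$, and $\omega=0$ near $T$. Let $c:=\kappa(2|\Omega|)^{-1/2}$ if $g=\gj$, and $c:=\kappa|\Omega|^{-1/2}$ if $g=\gs$. We define
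\[
\ub:=(\vartheta,-\vartheta),\qquad p:=c\,\omega+\nu\vartheta,\qquad\psi_1:=\psi_3:=p,\qquad\psi_2:=-\alpha p'.
\]
By Theorem~\ref{T:state}, the state $(\overline\mu,\overline\vp,\overline\sigma)$ associated with $\ub$ is unique, bounded and separated from $r_\pm$. It therefore coincides on $[0,T]$ with the solution of the corresponding ordinary differential equations, and it is smooth. Fix $\beta_1>0$ with
\begin{equation}\label{beta1}
\beta_1\ge\max_{[0,T]}|\psi_2|\,\max_{[r_*,r^*]}|F'''|,
\end{equation}
and put
\[
\widehat\vp_Q:=\overline\vp-\beta_1^{-1}\bigl(F''(\overline\vp)\psi_2-\psi_1'-\beta\psi_2'\bigr).
\]
Then \eqref{a1}--\eqref{a3} and the terminal conditions hold, and $\bd=(-p,p)$. Since $(p-c)_+=\nu\vartheta$, the control $\ub(t)$ is the unconstrained minimizer $v^\circ(t)$ from the proof of Lemma~\ref{L:point}. Thus \eqref{VI} is satisfied.

Now let $\bu\in\uad$ be arbitrary, with phase variable $\vp$, and let
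\[
\varrho:=F'(\vp)-F'(\overline\vp)-F''(\overline\vp)(\vp-\overline\vp).
\]
We test the differences of \eqref{s1}--\eqref{s3} for $\bu$ and $\ub$ by $\psi_1,\psi_2,\psi_3$, respectively, add, and integrate by parts. This gives
\[
\beta_1\int_Q(\overline\vp-\widehat\vp_Q)(\vp-\overline\vp)=\int_Q\bd\cdot(\bu-\ub)-\int_Q\varrho\,\psi_2 .
\]
By \eqref{beta1}, we have $|\varrho\psi_2|\le\frac{\beta_1}2|\vp-\overline\vp|^2$. Expanding the squares in \eqref{cost} and using \eqref{VI}, we conclude that
\[
\mathcal J(\bu)-\mathcal J(\ub)\ge\frac\nu2\int_Q|\bu-\ub|^2+\frac{\beta_1}2\int_Q|\vp-\overline\vp|^2-\int_Q\varrho\,\psi_2\ge\frac\nu2\int_Q|\bu-\ub|^2 .
\]
Hence $\ub$ is the unique global minimizer.
\end{proof}

Taking for $\mathcal R$ the union of $[T-\tau,T]$ and a Cantor set of positive measure, we obtain a set of switching times of positive measure. In this example, the analyticity of the target is the only part of {\bf(A5)} that fails. Indeed, constant initial data have an untreated past, obtained by solving the ordinary differential equations backward for a short time.

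\begin{remark}
Several questions remain open under {\bf(A5)}. We do not know whether switchings can really accumulate at $t=0$ when $\delta=0$, or at the exceptional times of Theorem~\ref{T:sep}. We do not claim that the growth of the bound \eqref{main} in $\kappa$ and $\nu$ is optimal. Finally, fully distributed controls with $\underline u_i=0$ are not covered, because their switching function involves the negative part of $d_i$ and is not a holomorphic function of $z$.
\end{remark}

\end{document}
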